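# ONE RECURSION GIVES THE MOVING-ARRAY RATE: MOBILE SOUND-FIELD ESTIMATION WITHOUT MATRIX CONCENTRATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A microphone array that moves through a room can identify more modes than it has microphones. A recent theorem shows that, along reflected Brownian motion, its Bayes risk falls as $C/T$ with an explicit trace constant, after a horizon nearly linear in the mode count. The existing proof controls the whole information matrix through regeneration and the matrix Bernstein inequality. The theorem, however, concerns a single number, the expected trace of the posterior covariance, and we bound that number directly. Convexity reduces the trajectory to well-separated snapshots, completing a square bounds the gain from each, and the gains telescope. This proves the full theorem, with the same constant and a horizon no longer than the original, without any concentration inequality. It also bounds the relative excess over $C/T$ by $O(\log^2T/T)$.

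## 1 Introduction

The risk of a moving array is easier to control than its information matrix. Han & Kim (2026) observed that a compact static array resolves few room modes and proposed sampling along a trajectory. Anonymous (2026), called the source below, determined what that achieves. Its main result, Theorem 1, gives the exact limit of $T$ times the Bayes risk, a matching lower bound, and a horizon $\widetilde O(K/(\rho_\star\Delta))$ for $K$ modes, spectral gap $\rho_\star$ and sampling interval $\Delta$.

The difficult part is the upper bound with its horizon. The source divides the chain into phases and cuts each phase into regeneration blocks. It identifies the laws inside the blocks, truncates their random lengths and bounds their conditional matrix variances. It then applies matrix Bernstein, takes a union bound, and converts the tail estimate into a risk estimate.

We replace all of these steps by a scalar recursion for the risk. This paper contributes the following.

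- A risk inequality for any minorized stationary chain, proved in three elementary steps (Proposition 1).
- The moving-array theorem in full, including the horizon, adaptive designs and general trajectories (Theorem 1). Up to logarithms, the horizon depends on the relative error $\theta$ through $\theta^{-1}$ rather than $\theta^{-2}$.
- An upper bound on the second-order excess that matches, up to logarithms, the $1/T$ decay the source observes and leaves open (Corollary 1).

No result of the source is assumed. The preliminary lemmas, the lower bound and the case of general trajectories were already short, and we reprove them along the source's lines.

## 2 Related work

**Concentration along a chain.** The source combines the splitting of Nummelin (1978) with the Bernstein inequality of Tropp (2012). One could instead quote a matrix inequality for Markov chains (Garg et al., 2018; Neeman et al., 2024), which moves the work into a multi-matrix Golden–Thompson inequality and an operator analysis. Kachaiev (2026) shortens that analysis for the Hoeffding bound. His proof still needs the trace inequality, and a Hoeffding bound applied directly to summands of size $O(K)$ gives a horizon quadratic in $K$. Our proof estimates no tail probability.

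**Risk without concentration.** Mourtada & Rosasco (2022) are closest in aim, since they analyze ridge regression on independent samples by exchangeability and convexity. Their bound loses a factor that does not tend to one when the prior is held fixed. Mussmann (2026) follows the reciprocal risk of a greedy Bayesian design and loses a similar factor. One-step estimates of the trace also drive the analysis of A-optimal design algorithms (Madan et al., 2019; Lau & Zhou, 2022). Here the samples are dependent and the constant must be exact.

**Where the three steps come from.** Averaging interleaved subsequences inside a convex function goes back to Hoeffding (1963, Section 5). Bounding a Kalman covariance by a suboptimal gain is standard in filtering (Sinopoli et al., 2004), and a gain proportional to the inverse information is classical in stochastic approximation (Sakrison, 1965). Our scalar recursion, and its comparison with a differential equation, have the form found by Marshall & Mickelin (2022) for randomized Kaczmarz. That mixing need only affect the burn-in is also known for least squares (Ziemann & Tu, 2022). Our contribution is to combine these devices so that they keep both the exact constant and the linear horizon.

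## 3 Setup

Let $\Omega\subset\mathbb R^3$ be a bounded open convex polyhedron with $L^2$-orthonormal Neumann eigenpairs $(\lambda_k,\varphi_k)$, and put $\varphi=(\varphi_1,\dots,\varphi_K)^\top$. An array with offsets $p_1,\dots,p_m$ moves in the nonempty convex set $D=\bigcap_i(\Omega-p_i)$, whose uniform law is $\mu$. Let $\Phi(x)$ have rows $\varphi(x+p_i)^\top$. The data are
$$y_t=\Phi(X_t)c+\varepsilon_t,\qquad c\sim\mathcal N(0,\Sigma_0),\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2I_m),$$
where $\Sigma_0\succ0$ and $c,\varepsilon_1,\varepsilon_2,\dots$ are independent. A design may choose $X_t$ using past data and independent auxiliary randomness. The reference design is stationary reflected Brownian motion on $D$, with generator $\frac12\nabla^2$ and spectral gap $\rho_\star$, observed every $\Delta$ time units.

With $G=\Phi^\top\Phi$, the source's quantities are
$$B=I_K-\frac1m\int_DG\,dx,\quad \gamma_B=\lambda_{\max}(B),\quad d_{\rm eff}=\operatorname{tr}\big((I_K-B)^{-1}\big),\quad M_\star(K)=\sup_\Omega\|\varphi\|^2 .$$
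Matrix norms are operator norms. The mean $\bar G=\int G\,d\mu=m(I_K-B)/|D|$ is positive definite (Lemma 2). The proof uses two numbers,
$$C=\sigma^2\operatorname{tr}\bar G^{-1}=\frac{\sigma^2d_{\rm eff}|D|}{m},\qquad \Lambda=\Big\|\int G\,\bar G^{-2}G\,d\mu\Big\| .$$

Write $R_T=\mathbb E\|\hat c_T-c\|^2$ for the risk of the posterior mean, so that $R_0=\operatorname{tr}\Sigma_0$. Gaussian conjugacy gives
$$R_T=\mathbb E f\Big(\sum_{t=1}^TG(X_t)\Big),\qquad f(M)=\operatorname{tr}\big((\Sigma_0^{-1}+\sigma^{-2}M)^{-1}\big), \tag{1}$$
and $f$ is convex and nonincreasing on positive semidefinite matrices (Lemma 3). The reference design satisfies, for every integer $b\ge1$,
$$\mathbb P(X_{t+b}\in\cdot\mid X_t)\ \ge\ (1-Ae^{-\rho_\star\Delta b})\,\mu, \tag{2}$$
where $A\ge1$ depends only on $D$ (Lemma 1).

## 4 How one recursion gives the rate

**Proposition 1 (Risk inequality).** *Let $(X_t)$ be a stationary Markov chain on $D$, independent of $c$ and the noise. Suppose that $\mathbb P(X_{t+b}\in\cdot\mid X_t)\ge\beta\mu$ for some integer $b\ge1$ and some $\beta\in(0,1]$. Then, for every $T\ge1$,*
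$$\frac{C}{R_T}\ \ge\ \beta T-b-b\Lambda\log\frac{R_0}{R_T}. \tag{3}$$

*Proof.* **Interleave.** Let $N=\lfloor T/b\rfloor$. Then
$$\sum_{t=1}^TG(X_t)\ \succeq\ \frac1b\sum_{a=1}^b\ \sum_{j=0}^{N-1}b\,G(X_{a+jb}),$$
and the $b$ inner sums have the same law. Define
$$J=bG/\sigma^2,\qquad S_0=\Sigma_0,\qquad S_{j+1}=\big(S_j^{-1}+J(X_{1+jb})\big)^{-1},\qquad r_j=\mathbb E\operatorname{tr}S_j .$$
Since $f$ is convex and nonincreasing, Equation (1) gives $R_T\le r_N$.

**Complete a square.** Fix $S\succ0$, and set $S^+=(S^{-1}+J)^{-1}$ and $W=J+JSJ\succeq0$, both functions of $x$. Because $W=(S^{-1}+J)SJ$, we have $S^+W=SJ$ and $S^+WS^+=SJS^+=S-S^+$. For symmetric $Q$, expanding $\operatorname{tr}\big((Q-S^+)W(Q-S^+)\big)\ge0$ therefore gives
$$\operatorname{tr}(S-S^+)\ \ge\ 2\operatorname{tr}(QJS)-\operatorname{tr}(QJQ)-\operatorname{tr}(SJQ^2J).$$
Take $Q=\eta\,(\int J\,d\mu)^{-1}$ for a scalar $\eta$, and integrate term by term:
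$$\int\operatorname{tr}(S-S^+)\,d\mu\ \ge\ 2\eta\operatorname{tr}S-\eta^2C/b-\eta^2\Lambda\operatorname{tr}S .$$
The integrand on the left is nonnegative. Given the earlier points that determine $S_j$, the law of $X_{1+jb}$ is at least $\beta\mu$. For $j=0$ this holds by stationarity. Hence, with $\eta=r_j/(C/b+\Lambda r_j)$,
$$r_j-r_{j+1}\ \ge\ \beta\big(2\eta r_j-\eta^2(C/b+\Lambda r_j)\big)=\frac{\beta b\,r_j^2}{C+b\Lambda r_j}. \tag{4}$$

**Telescope.** The function $g(u)=C/u^2+b\Lambda/u$ is positive and decreasing, so Equation (4) gives $\int_{r_{j+1}}^{r_j}g\ge(r_j-r_{j+1})g(r_j)\ge\beta b$. Summing over $j<N$,
$$\frac C{R_T}+b\Lambda\log\frac{R_0}{R_T}\ \ge\ \int_{R_T}^{R_0}g\ \ge\ \int_{r_N}^{r_0}g\ \ge\ \beta bN\ \ge\ \beta T-b.\qquad\square$$

The last clause of the source's theorem treats other trajectories under the following hypothesis, its Assumption 2. Only part (iii) below uses it.

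**Assumption 1 (Trajectory contract).** *The chain $(X_t)$ is stationary and independent of $c$ and the noise, and its density obeys $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$. For each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac1m\Big\|\frac1T\sum_{t=1}^TG(X_t)-\int_DG\rho\,dx\Big\|\le\epsilon(T,\delta)=\sqrt{v/T}+v'/T .$$
*At fixed $K$, both $v$ and $v'$ are at most polylogarithmic in $T$ and $1/\delta$.*

**Theorem 1 (Moving-array rate).**

*(i) For the reference design,*
$$T\,R_T\longrightarrow C=\sigma^2\operatorname{tr}\big((I_K-B)^{-1}\big)\frac{|D|}m .$$
*For $\theta,\delta\in(0,1)$, put*
$$b=\Big\lceil\frac{\log(2A/\theta)}{\rho_\star\Delta}\Big\rceil,\qquad T_0=\frac{2b\Lambda}{\theta}\log\frac e\delta . \tag{5}$$
*Here $\Lambda\le M_\star(K)|D|/(1-\gamma_B)^2$ and $M_\star(K)=O(K)$. Every $T\ge T_0$ satisfies*
$$R_T\le\max\Big\{\frac{C}{(1-\theta)T},\ \delta\operatorname{tr}\Sigma_0\Big\}. \tag{6}$$

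*(ii) Suppose a design, possibly adaptive, has $\mathbb E\sum_{t\le T}G(X_t)\preceq\rho_{\max}T\int_DG\,dx$. Then every estimator $\tilde c_T$ has*
$$\mathbb E\|\tilde c_T-c\|^2\ \ge\ f\big(\rho_{\max}mT(I_K-B)\big)=(1-o(1))\frac{\sigma^2d_{\rm eff}}{\rho_{\max}mT}. \tag{7}$$
*For uniform occupation the constant is $C$.*

*(iii) Under Assumption 1,*
$$\frac{\sigma^2d_{\rm eff}}{\rho_{\max}m}\le\liminf_{T\to\infty}TR_T\le\limsup_{T\to\infty}TR_T\le\frac{\sigma^2d_{\rm eff}}{\rho_{\min}m}.$$

Section A.3 gives the deduction. The constant survives because interleaving keeps one snapshot in $b$ but multiplies its information by $b$. The horizon comes from the two regimes of Equation (4). While the risk is large, each step contracts it by a factor of about $1-\beta/\Lambda$ or better. Once it is small, each step adds nearly $\beta b$ or more to $C/r_j$. Remark 1 checks that $T_0$ never exceeds the source's explicit horizon.

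**Corollary 1 (Second-order bound).** *For the reference design and $T\ge2$, put $T_{\rm pr}=\sigma^2\|\Sigma_0^{-1}\|\|\bar G^{-1}\|$ and $b=\lceil\log(AT)/(\rho_\star\Delta)\rceil$. Then*
$$T-1-b-b\Lambda\log\frac{R_0(T+T_{\rm pr})}{C}\ \le\ \frac C{R_T}\ \le\ T+T_{\rm pr}. \tag{8}$$
*In particular, $TR_T/C=1+O(\log^2T/T)$ as $T\to\infty$.*

## 5 A linear horizon from geometry

As in the source, the horizon is linear in $K$ provided $\gamma_B$ stays away from one. If the translates $D+p_i$ cover $\Omega$ up to a null set, Lemma 2 gives $\gamma_B\le1-1/m$ for every $K$. For a fixed covered room and array, and fixed $\theta$, Equation (5) becomes
$$T_0=O\big(K\lceil(\rho_\star\Delta)^{-1}\rceil\log(e/\delta)\big).$$
This is the horizon $\widetilde O(K/(\rho_\star\Delta))$, in which the source likewise suppresses the rounding to whole snapshots. For an isotropic prior of fixed variance, $T_{\rm pr}$ and $R_0/C$ are also bounded in $K$, the latter because $d_{\rm eff}\ge K$. Equation (8) then puts $TR_T/C$ near one, from both sides, after a horizon of the same order up to logarithms.

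The source gives a criterion for coverage in its Theorem 2. We include it for completeness and prove it in Section B.

**Proposition 2 (Four axis facets).** *Let the array be a horizontal, axis-aligned $n\times n$ grid of spacing $s$. Let the room be a right prism over a convex polygon $P$ that has an edge of length at least $ns$ with each outward normal $\pm e_1,\pm e_2$. Then $P=Z+[0,ns]^2$ for a compact convex $Z$, the closed planar placement domain is $Z+[0,s]^2$, and its $n^2$ translates cover $P$. Consequently $\sup_K\gamma_B\le1-1/m$.*

## 6 Discussion

The upper bound needs a one-sided mixing estimate and two moments of a single snapshot. Proposition 1 uses nothing about acoustics, so it holds for any Gaussian linear model with bounded $G$ and invertible $\bar G$.

The argument does not give the source's operator-norm tail bound for the information matrix (its Proposition 4). That bound is a step of the original proof, and the theorem's conclusions no longer depend on it. We have not removed the logarithms from Corollary 1.

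## AI use statement

An AI model produced the argument and the text. No claim rests on computation.

## A Proofs for Sections 3 and 4

### A.1 Heat kernel and information geometry

We quote three classical facts, all of which the source also uses. Let $U\subset\mathbb R^3$ be a bounded convex domain with orthonormal Neumann eigenpairs $(\nu_k,\psi_k)$, where $0=\nu_1<\nu_2\le\cdots$.

- Reflected Brownian motion on $U$ has transition density $q^U_t(x,y)=\sum_ke^{-\nu_kt/2}\psi_k(x)\psi_k(y)$, and $q^U_t(x,x)\le C_U(1+t^{-3/2})$ (Bass & Hsu, 1991; Davies, 1989).
- Weyl's law gives $\nu_k=O(k^{2/3})$.
- Each $\psi_k$ is real analytic in $U$ (Morrey & Nirenberg, 1957).

**Lemma 1 (Mixing and mode size).** *Fix $t_0>0$ and let $A=e^{2\rho_\star t_0}|D|\sup_xq^D_{2t_0}(x,x)$. Then Equation (2) holds. Also, $M_\star(K)=O(K)$.*

*Proof.* On $D$ we have $\psi_1^2=1/|D|$ and $\rho_\star=\nu_2/2$. For $t\ge2t_0$, Cauchy–Schwarz gives
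$$1-|D|\,q^D_t(x,y)\le|D|\,e^{-\rho_\star(t-2t_0)}\sum_{k\ge2}e^{-\nu_kt_0}|\psi_k(x)\psi_k(y)|\le Ae^{-\rho_\star t}.$$
For $t<2t_0$ the final bound is trivial, because $A\ge e^{2\rho_\star t_0}$. Taking $t=b\Delta$ gives Equation (2). On $\Omega$, take $t=2/(1+\lambda_K)$. Then $\|\varphi(z)\|^2\le e\,q_t^\Omega(z,z)=O((1+\lambda_K)^{3/2})=O(K)$, uniformly in $z$. □

**Lemma 2 (Two moments of a snapshot).** *We have $0\prec I_K-B\preceq I_K$ and*
$$1\le\Lambda\le\frac{M_\star(K)|D|}{(1-\gamma_B)^2}.$$
*If the sets $D+p_i$ cover $\Omega$ up to a null set, then $\gamma_B\le1-1/m$.*

*Proof.* For a unit vector $v$, the function $h=v^\top\varphi$ has unit norm in $L^2(\Omega)$, and
$$v^\top(I_K-B)v=\frac1m\sum_{i=1}^m\int_{D+p_i}h^2 .$$
This is at most one, and it is at least $1/m$ under coverage. It is always positive, because a nonzero analytic function on $\Omega$ cannot vanish on a nonempty open subset.

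Expanding about the mean gives
$$\int G\bar G^{-2}G\,d\mu=I_K+\int(G-\bar G)\bar G^{-2}(G-\bar G)\,d\mu, \tag{9}$$
so $\Lambda\ge1$. Since $\|G\|\le\operatorname{tr}G\le mM_\star(K)$, we also have $G\bar G^{-2}G\preceq\|\bar G^{-1}\|^2\,mM_\star(K)\,G$. Integrate, and use $\|\bar G\|\le m/|D|$ and $\|\bar G^{-1}\|=|D|/(m(1-\gamma_B))$. □

### A.2 Posterior risk

**Lemma 3 (Risk as a convex trace).** *For every design, Equation (1) holds and no estimator has risk below $R_T$. The function $f$ is convex and nonincreasing.*

*Proof.* Condition on the auxiliary randomness. Each $X_t$ is then a function of earlier data, so the posterior density of $c$ is proportional to
$$\exp\Big(-\tfrac12c^\top\Sigma_0^{-1}c-\tfrac1{2\sigma^2}\sum_t\|y_t-\Phi(X_t)c\|^2\Big).$$
It is Gaussian with precision $\Sigma_0^{-1}+\sigma^{-2}\sum_tG(X_t)$. Its mean minimizes the conditional squared error, and the minimum is the trace of its covariance.

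For $M\succ0$, expanding $\operatorname{tr}\big((Q-M^{-1})M(Q-M^{-1})\big)\ge0$ shows that
$$\operatorname{tr}M^{-1}=\max_{Q=Q^\top}\{2\operatorname{tr}Q-\operatorname{tr}(QMQ)\}.$$
This is a maximum of affine nonincreasing functions of $M$. □

### A.3 The rate and its horizon

*Proof of Theorem 1.* We begin with the lower bound, which the other parts use.

**Part (ii).** By Lemma 3 and Jensen's inequality, every estimator has risk at least
$$f\Big(\mathbb E\sum_tG(X_t)\Big)\ge f\big(\rho_{\max}mT(I_K-B)\big).$$
For $M\succ0$ we have $Tf(TM)\to\sigma^2\operatorname{tr}M^{-1}$, which gives Equation (7). The hypothesis holds whenever each $X_t$ has density at most $\rho_{\max}$. This supplies the lower limits in (i) and (iii).

**Part (i).** Lemmas 1 and 2 give the bounds on $M_\star(K)$ and $\Lambda$. By Equation (2), Proposition 1 applies with the $b$ of Equation (5) and $\beta=1-\theta/2$. Suppose $T\ge T_0$ and $R_T>\delta R_0$. Since $\Lambda\ge1$,
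$$\frac C{R_T}\ge\Big(1-\frac\theta2\Big)T-b\Lambda\log\frac e\delta\ge(1-\theta)T .$$
This proves Equation (6). Now fix $\theta$ and take $\delta=T^{-2}$. Then $T\ge T_0$ for all large $T$, so $\limsup TR_T\le C/(1-\theta)$. Let $\theta\to0$.

**Part (iii).** Here concentration is a hypothesis. Put $\theta_T=\epsilon(T,T^{-2})/(\rho_{\min}(1-\gamma_B))$, which tends to zero. Outside an event of probability at most $T^{-2}$,
$$\frac1{mT}\sum_tG(X_t)\succeq\rho_{\min}(I_K-B)-\epsilon(T,T^{-2})I_K\succeq(1-\theta_T)\rho_{\min}(I_K-B).$$
Since $f\le R_0$ everywhere, for large $T$ we get
$$TR_T\le\frac{\sigma^2d_{\rm eff}}{(1-\theta_T)\rho_{\min}m}+\frac{R_0}T .\qquad\square$$

*Proof of Corollary 1.* We have $\Sigma_0^{-1}\preceq T_{\rm pr}\bar G/\sigma^2$, so Equation (7) gives $R_T\ge f(T\bar G)\ge C/(T+T_{\rm pr})$. This is the right inequality in Equation (8). For the left one, insert it into the logarithm of Equation (3), with $\beta=1-1/T$. □

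**Remark 1 (Comparison of horizons).** The source bounds the risk by the sum of the two terms in our Equation (6), once its Equation (20) holds. That condition reads
$$T\ge\tau L\ell\,\max\Big\{\frac{16w}{\theta^2},\frac{10w'}{3\theta}\Big\},$$
where, in our notation,
$$\tau=\Big\lceil\frac{\log(2A)}{\rho_\star\Delta}\Big\rceil,\qquad L=\Big\lceil\log_2\frac{6T}\delta\Big\rceil,\qquad \ell=\log\frac{4K\tau}\delta,$$
$$w=\|\bar G^{-1}\|^2\Big\|\int(G-\bar G)^2d\mu\Big\|,\qquad w'=mM_\star(K)\|\bar G^{-1}\|\ge1 .$$
It forces $T\ge1/\theta$, so $(2A)^L\ge2A/\theta$ and hence $b\le\tau L$. Also $\log(e/\delta)\le\ell$, and Equation (9) gives $\Lambda\le1+w$. Therefore
$$T_0\le\frac{2\tau L\ell(1+w)}\theta\le\Big(\frac35+\frac18\Big)T<T .$$
Every observation time covered by the source's horizon is thus covered by ours.

## B Coverage proof

*Proof of Proposition 2.* The length of a horizontal chord of $P$ is a concave function of its height. It is at least $ns$ at the top and at the bottom, hence at every height. Thus $P=P'+[0,ns]e_1$, where $P'=P\cap(P-ns\,e_1)$. The extreme vertical chords of $P'$ contain the left edge of $P$ and a translate of its right edge, respectively. The same argument applied vertically gives $P'=Z+[0,ns]e_2$ with $Z$ compact and convex.

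Let $\mathcal L=\{0,s,\dots,(n-1)s\}^2$ be the set of offsets, and put $D_2=Z+[0,s]^2$. Then
$$P=Z+[0,ns]^2=D_2+\mathcal L=D_2+\operatorname{conv}\mathcal L .$$
Support functions add under Minkowski sums, so $x+\mathcal L\subseteq P$ holds exactly when $x\in D_2$. Hence $D_2$ is the closed planar placement domain, and its translates by $\mathcal L$ cover $P$. This holds on every horizontal slice of the prism, and boundaries are null sets. Lemma 2 then gives $\gamma_B\le1-1/m$ for every $K$. □
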